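\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\mc}{\mathcal}
\newcommand{\LL}{\widehat{\mathcal L}}
\newcommand{\err}{\mathcal E_0}
\newcommand{\reff}{r_{\operatorname{eff}}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\one}{\mathbf 1}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ns}[1]{\lVert#1\rVert_{\Sigma}}

\title{Wrong Labels Help Early-Stopped Gradient Descent\\in Gaussian Mixture Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Label noise is usually treated as a difficulty that gradient descent (GD) must overcome. We show that on well-separated Gaussian mixtures it reduces the sample complexity of GD on the logistic loss exponentially, and that a single wrong label can improve the error exponent. Let $\Delta$ be the signal-to-noise ratio, so that the Bayes error is $e^{-(1+o(1))\Delta^2/2}$. For $n=e^{(\alpha+o(1))\Delta^2/2}$ clean labels with $0\le\alpha<1$, we compute the exact error exponent of the best iterate on the whole GD trajectory. It is strictly worse than the Bayes exponent whenever the class mean is not an eigenvector of the covariance. If $m$ of the labels are flipped, early-stopped GD obeys a dimension-free bound with effective sample size $N=m(1-\frac mn)\Delta^{-2}\log^2\frac{n-m}{m}$, and it attains the Bayes exponent as soon as $N\to\infty$. In fixed dimension this condition is also necessary. Thus one wrong label suffices when $\log n\gg\Delta$, and a constant flip rate needs only $n\gg\Delta^2$. The flip rate that maximises $N$ is about $8.3\%$.
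\end{abstract}

\section{Introduction}

Consider the Gaussian mixture model with label-flipping noise. A latent label $\widetilde Y$ is uniform on $\{\pm1\}$, the covariate is
\begin{align}\label{eq:model}
X=\widetilde Y\mu+\varepsilon,\qquad \varepsilon\sim\mc N(0,\Sigma),
\end{align}
and the observed label $Y$ differs from $\widetilde Y$ independently with probability $p<1/2$. Buna, Liu and Rebeschini \cite{BLR} recently proved that GD on the logistic loss, stopped when its norm reaches a prescribed radius, attains the minimax rate in this model for a large class of spectra. Their rate in $n$ is the same for every $p$. The flips enter as a source of misspecification that the analysis has to absorb.

That theory holds the signal-to-noise ratio (SNR) $\Delta=\norm{\mu}_{\Sigma^{-1}}$ fixed, and its leading constant exceeds $e^{24\Delta^2}$. It therefore leaves open what the flips do when the classes are well separated. There is a hint in \cite[Lemma 1]{BLR}: for every $p$, the population minimiser of the logistic loss is a multiple of the Bayes direction $\Sigma^{-1}\mu$. Flips shorten this minimiser without turning it, as a well-chosen regulariser would. We therefore ask:
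\begin{center}
\emph{Would early-stopped GD do better if the wrong labels were corrected?}
\end{center}
At high SNR it would do exponentially worse, even if its stopping time were then chosen in hindsight. Write $e_*$ for the Bayes error on clean labels. To reach error $e_*^{1-o(1)}$, GD needs $e_*^{-1+o(1)}$ clean samples for a generic pair $(\mu,\Sigma)$. With any constant flip rate, slightly more than $\log(1/e_*)$ samples are enough.

\subsection{Main Contributions}

We work throughout with $n\le e^{\alpha\Delta^2/2}$ for some $\alpha<1$. In this range the Bayes rule predicts every latent training label correctly with high probability. Table~\ref{tab} summarises the results.

\begin{itemize}[leftmargin=*]
\item (Sufficiency) For any number $1\le m<n/2$ of flipped labels, we bound the angle between early-stopped GD and the Bayes direction (Theorem~\ref{thm:upper}). The bound has the form of the rate in \cite{BLR}, with $n$ replaced by an effective sample size $N$. Its constants do not depend on the SNR or the dimension.
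\item (Necessity) For clean labels, we find the exact error exponent of the best GD iterate (Theorem~\ref{thm:clean}). It is that of an explicit ridge direction, and early stopping does not improve on the max-margin limit.
\item (Sharpness) In fixed dimension, $N$ is the exact normalisation in a $\chi^2$ limit law, and GD attains the Bayes exponent if and only if $N\to\infty$ (Theorem~\ref{thm:sharp}).
\end{itemize}

\begin{table}[t]
\centering
\caption{When GD attains the Bayes error exponent as $\Delta\to\infty$, if $\mu$ is not an eigenvector of $\Sigma$. The conditions in the last three rows are sufficient in any dimension $d\le\infty$ and necessary in fixed finite dimension.}
\label{tab}
\begin{tabular}{ll}
\toprule
Training labels & Condition on the sample size\\
\midrule
All correct & requires $\log n\ge(1-o(1))\Delta^2/2$\\
One flipped & $\log n\gg\Delta$\\
$m\le n/3$ flipped & $\sqrt m\,\log(n/m)\gg\Delta$\\
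Flipped at a fixed rate $p\in(0,1/2)$ & $n\gg\Delta^2$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Work}

Efron \cite{Efron} showed that logistic regression loses efficiency relative to discriminant analysis as the classes separate. Besides \cite{BLR}, the closest work is that of Oh and Yun \cite{OY}, who named the finite-sample version of this effect the \emph{curse of separability}. In fixed dimension they show that the max-margin classifier needs $e^{\Omega(\Delta^2)}$ clean samples to find the Bayes direction, that $e^{O(\Delta^4)}$ samples suffice for logistic regression, and that $O(\Delta^4)$ suffice with Mixup. The case $\alpha=0$ of Theorem~\ref{thm:clean} is their argument. For $\alpha>0$ we obtain the exact exponent, and hence the sharp constant in their lower bound, for all stopping times at once. We also show that ordinary label noise removes the curse once $n\gg\Delta^2$, with no change to the loss.

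Beck, Bar-Sinai and Levi \cite{BBL} show that convex penalties on all logits, including label smoothing, make the logits cluster and favour Fisher's discriminant. Flipping equals smoothing in expectation, so this is the right intuition for a constant flip rate. It does not account for the fluctuations caused by a small number of flips, which determine our threshold.

Logistic regression with mislabelled Gaussian data has been studied classically, at fixed SNR and dimension \cite{MT,BJ}. Label noise is known to help in some other settings. Certain feature-dependent noise improves the regret of nearest neighbours by a constant factor \cite{CFS}. Flips redrawn at every iteration prevent memorisation in two-layer networks at low SNR \cite{Huang}. Here the flips are drawn once, the SNR is high, and the gain is exponential. For the separate question of when noisy labels make early stopping necessary, see \cite{Wu,WTZ,BZ}.

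\paragraph{Notation:} We write $\ns x^2=x^\top\Sigma x$, $\sigma(z)=1/(1+e^{-z})$ and $\ell(z)=\log(1+e^{-z})$. The standard normal CDF is $\Phi$, and $\kl(q\Vert\pi)$ is the relative entropy between Bernoulli laws. The eigenvalues of $\Sigma$ are $\lambda_1\ge\lambda_2\ge\cdots$, and $\reff(\eta)=\sum_j\lambda_j/(\lambda_j+\eta)$. We write $x\gg y$ for $x/y\to\infty$.

\section{Problem Setup}

The covariates in \eqref{eq:model} lie in $\R^d$ with $2\le d\le\infty$, where $\R^\infty$ means $\ell^2$. The case $d=\infty$ is overparameterised for every $n$. We assume that $\Sigma$ is positive definite with finite trace, and that $\mu=\Sigma w^*$ for some $w^*\neq0$. Put
\[
\Delta=\ns{w^*},\qquad \bar w=w^*/\Delta,\qquad \nu=\mu/\Delta=\Sigma\bar w .
\]
In asymptotic statements, $(\Sigma,\bar w)$ is fixed and $\Delta\to\infty$.

Define the angle $\theta(w)\in[0,\pi]$ by $\cos\theta(w)=w^\top\nu/\ns w$. The error of $w$ on latent labels is
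\[
\err(w)=\P(\widetilde YX^\top w\le0)=\Phi(-\Delta\cos\theta(w)).
\]
The excess zero-one risk of \cite{BLR} equals $(1-2p)(\err(w)-\Phi(-\Delta))$. We say that $w$ \emph{attains the Bayes exponent} if $-2\Delta^{-2}\log\err(w)\to1$ in probability. This is equivalent to $\cos\theta(w)\to1$ in probability.

\paragraph{Flipped labels:} Let $F\subseteq\{1,\dots,n\}$ index the flipped training labels, and let $m=|F|$. Since $F$ is independent of the covariates and latent labels, we treat it as fixed. For $1\le m<n/2$, define
\begin{align}\label{eq:N}
L=\log\frac{n-m}{m},\qquad N=m\Big(1-\frac mn\Big)\frac{L^2}{\Delta^2},
\end{align}
and set $N=0$ if $m=0$. The vectors $Z_i=\widetilde Y_iX_i$ can be written as $\mu+\varepsilon_i$ with $\varepsilon_i$ i.i.d.\ $\mc N(0,\Sigma)$. The identity $\ell(-z)=\ell(z)+z$, familiar from work on label noise \cite{Patrini}, puts the empirical logistic risk in the form
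\begin{align}\label{eq:loss}
n\LL(w)=\sum_{i=1}^n\ell(w^\top Z_i)+\sum_{i\in F}w^\top Z_i .
\end{align}

\paragraph{Training and early stopping:} As in \cite{BLR}, we take $w_0=0$ and $w_{t+1}=w_t-\gamma\nabla\LL(w_t)$, where $0<\gamma\le1/\beta$ and $\beta=\norm{\frac1n\sum_iZ_iZ_i^\top}$. For a radius $R>0$ we stop at
\[
\tau=\inf\{t\ge1:\norm{w_t}\ge R\}.
\]
The rule of \cite{BLR} is $R=4\norm{w^*}$. If $\tau=\infty$, which can happen when $d<n$, we let $w_\tau=\lim_tw_t$. The next lemma is a variant of \cite[Lemma 3]{BLR} and is proved in Appendix~\ref{app:opt}.

\begin{lemma}[The stopped iterate]\label{lem:stop}
The vector $w_\tau$ is well defined. Some positive multiple $w$ of it satisfies $\norm w\le2R$, and $\LL(w)\le\LL(u)$ for all $\norm u\le R/2$.
\end{lemma}

\section{An Exponential Benefit of Wrong Labels}

\subsection{Upper Bound with Flipped Labels}

\begin{thm}[Upper bound for early-stopped GD]\label{thm:upper}
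For each $\alpha\in(0,1)$ there are $c_1,c_2>0$, depending only on $\alpha$, with the following property. Let $1\le m<n/2$, $\delta\in(0,1/e]$ and $\eta>0$. Suppose that $2\log(n/\delta)\le\alpha\Delta^2$, that
\[
R\ge R_\alpha:=\frac{3L\norm{w^*}}{(1-\sqrt\alpha)\Delta^2},
\qquad\text{and that}\qquad
\Psi:=\frac{\reff(\eta)+\log(1/\delta)}{N}+\eta\,\frac{R^2\Delta^2}{L^2}\le c_2 .
\]
Then, with probability at least $1-11\delta$, we have $\theta(w_\tau)<\pi/2$ and
\[
\tan^2\theta(w_\tau)\le c_1\Psi,\qquad \err(w_\tau)\le\Phi(-\Delta)\,e^{c_1\Delta^2\Psi}.
\]
\end{thm}

At $R=R_\alpha$, the second term of $\Psi$ is a constant multiple of $\eta\norm{\bar w}^2$. The SNR and the number of flips then affect $\Psi$ only through $N$.

\begin{cor}[Bayes exponent and explicit rates]\label{cor}
Let $\limsup2\Delta^{-2}\log n<\alpha<1$, $R=R_\alpha$ and $N\to\infty$. Then $w_\tau$ attains the Bayes exponent. Moreover,
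\[
\tan^2\theta(w_\tau)=
\begin{cases}
O_\P\big(N^{-2a/(2a+1)}\big)&\text{if }\lambda_j\asymp j^{-2a},\ a>1/2,\\
O_\P\big(\log N/N\big)&\text{if }\lambda_j\asymp e^{-bj},\ b>0.
\end{cases}
\]
\end{cor}

For one flip, $N\sim\log^2n/\Delta^2$. For a fixed flip rate, $N\asymp n/\Delta^2$. In the latter case, at any fixed confidence level, the error is at most twice the Bayes error once $n\gtrsim\Delta^{4+1/a}$ for polynomial decay, or $n\gtrsim\Delta^4\log\Delta$ for exponential decay.

The separation does not rely on retuning the radius. For $\alpha=1/2$ we have $R_\alpha\le4\norm{w^*}$, so Theorem~\ref{thm:upper} covers the rule of \cite{BLR}. Since $\reff(\eta)\le\tr(\Sigma)/\eta$, that rule attains the Bayes exponent at a fixed flip rate when $\Delta^6\ll n\le e^{\Delta^2/5}$.

\subsubsection{Mechanism and Proof Techniques}

The following calculation is only a guide to \eqref{eq:N}. For $m\ll n$, replace $\ell(z)$ by $e^{-z}$ and the first sum in \eqref{eq:loss} by its mean. With $\bar\varepsilon_F$ the average noise of the flipped points, this gives
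\[
n\exp\big(-w^\top\mu+\tfrac12\ns w^2\big)+m\,w^\top\mu+m\,w^\top\bar\varepsilon_F .
\]
The flips hold the mean margin $w^\top\mu$ near $L$. GD can then make progress only by reducing $\ns w$, which is Fisher's criterion. The correct labels supply the covariance, and the wrong ones give GD a reason to use it. The minimiser is about $(L/\Delta)\bar w$, plus noise of size $m^{-1/2}$ in each whitened coordinate. The squared ratio of these two scales is $N$.

A local quadratic analysis cannot prove this for small $m$, because the perturbation of the margins is then not small. Our proof, in Appendix~\ref{app:upper}, compares GD with the best empirical point on the Bayes ray and dualises the loss there. We condition on the signal coordinate and apply Gordon's inequality, as is standard in proportional asymptotics \cite{MRSY}. The main step is an explicit dual vector that moves weight onto a rare set of samples. It certifies quadratic growth of the loss well beyond the local range.

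\subsection{The Exact Exponent with Clean Labels}

Let $\bar w_j$ be the coordinates of $\bar w$ in an eigenbasis of $\Sigma$. Let $\Lambda$ be the random variable equal to $\lambda_j$ with probability $\lambda_j\bar w_j^2$. It is constant exactly when $\mu$ is an eigenvector. For $\alpha\in(0,1)$, define $\eta_\alpha>0$ and $J(\alpha)$ by
\[
\E\Big[\Big(\frac{\Lambda}{\Lambda+\eta_\alpha}\Big)^2\Big]=\alpha,\qquad
J(\alpha)=\frac1\alpha\Big(\E\frac{\Lambda}{\Lambda+\eta_\alpha}\Big)^2,
\]
and set $J(0)=(\E\Lambda)^2/\E\Lambda^2$. Thus $J(\alpha)$ is $\cos^2\theta$ for the ridge direction $(\Sigma+\eta_\alpha I)^{-1}\mu$, and $J(0)$ is $\cos^2\theta$ for $\mu$ itself.

\begin{thm}[Best iterate with clean labels]\label{thm:clean}
Suppose that $\mu$ is not an eigenvector of $\Sigma$, that $m=0$, and that $2\Delta^{-2}\log n\to\alpha\in[0,1)$. Then $\alpha<J(\alpha)<1$ and
\[
\inf_{t\ge1}\err(w_t)=\exp\Big(-\big(J(\alpha)+o_\P(1)\big)\frac{\Delta^2}{2}\Big).
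\]
The same formula holds for $\limsup_{t\to\infty}\err(w_t)$.
\end{thm}

Since $J(\alpha)\to1$ as $\alpha\to1$, the threshold $n=e^{\Delta^2/2}$ is sharp on the exponential scale. For an example, let $\Lambda$ be uniform on $\{1,0.01\}$, so that $J(0)\approx0.51$, and let $\Delta\ll\log n\ll\Delta^2$. With clean labels, the best iterate has error roughly $\sqrt{e_*}$. After one label is flipped, early-stopped GD has error $e_*^{1-o(1)}$.

The proof is in Appendix~\ref{app:clean}. The clean loss behaves like the partition function of a random energy model \cite{Derrida}, so rescaled GD follows a deterministic flow for all time. A sign-change argument then shows that this flow never has a better angle than its limit.

\section{Sharpness of the Effective Sample Size}

\begin{thm}[Limit law and threshold]\label{thm:sharp}
Let $d<\infty$, $n\to\infty$, and $0\le m\le p_0n$ for a fixed $p_0<1/2$.
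\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Suppose that $m\ge1$ and $\log n=o(\Delta^2)$. With probability tending to one, GD converges to a point $\widehat w$ with $\theta(\widehat w)<\pi/2$. Moreover, $N\tan^2\theta(\widehat w)$ converges in distribution to $\chi^2_{d-1}$.
\item Suppose that $\mu$ is not an eigenvector of $\Sigma$ and that $\limsup2\Delta^{-2}\log n<1$. Then $\sup_{t\ge1}\cos\theta(w_t)\to1$ in probability if and only if $N\to\infty$.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:sharp}. By part (i), the best flip rate for $\widehat w$ maximises
\[
p(1-p)\log^2\frac{1-p}{p}=\frac{L^2}{4\cosh^2(L/2)} .
\]
The maximum is at $L\tanh(L/2)=2$. This gives $p\approx0.083$ and $N\approx0.44\,n/\Delta^2$, whatever $\Sigma$ and $\bar w$ are. The same maximisation is classical in optimal design for the slope of a logistic curve.

\begin{remark}[Early stopping is still needed]
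Let $n\le d<\infty$ and $m\ge1$. Any interpolator has $w^\top Z_i<0$ for $i\in F$. Averaging over $F$ and applying Cauchy--Schwarz gives $\Delta\cos\theta(w)<\norm{\bar\varepsilon_F}_{\Sigma^{-1}}$, and the square of the right side has mean $d/m$. So if $d=o(m\Delta^2)$, every interpolator has error exponent zero, in line with the lower bounds of \cite{WTZ,BLR}. Theorem~\ref{thm:upper} holds for every $d$.
\end{remark}

\section{Conclusion}

On well-separated Gaussian mixtures, wrong labels can move GD from a suboptimal error exponent to the Bayes exponent. In fixed dimension, the single quantity $N$ decides when they do.

The flips add no information. The effect concerns GD on the logistic loss with step size at most $1/\beta$, and Theorem~\ref{thm:clean} does not restrict other methods such as discriminant analysis. As in \cite{BLR}, the stopping radius is an oracle choice. We have proved that $N\to\infty$ is necessary only in fixed finite dimension. For $d=\infty$ and $m\ge1$, a converse would have to cover the phase in which GD memorises the flipped points, and we leave this open.

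\appendix
\section*{Technical Appendices}

\paragraph{Additional notation:} Let $\nu^\perp=\{x:x^\top\nu=0\}$. Since $\bar w^\top\nu=1$, every $w$ can be written uniquely as $s\bar w+x$ with $x\in\nu^\perp$, and then
\[
s=w^\top\nu,\qquad \ns w^2=s^2+\ns x^2,\qquad \tan^2\theta(w)=\ns x^2/s^2 .
\]
Put $g_i=\bar w^\top\varepsilon_i\sim\mc N(0,1)$ and $\zeta_i=\Delta+g_i$, so that $w^\top Z_i=s\zeta_i+x^\top\varepsilon_i$. For $x\in\nu^\perp$ we have $x^\top\Sigma\bar w=0$. Hence the family $(x^\top\varepsilon_i)_{x\in\nu^\perp,\,i\le n}$ is independent of $g=(g_i)$.

\section{Proof of Lemma~\ref{lem:stop}}\label{app:opt}

The function $\LL$ is convex and $\beta$-smooth. For $\gamma\le1/\beta$, the GD map is therefore nonexpansive, and by \cite[Lemma 3.3]{Wu},
\begin{align}\label{eq:gd}
\norm{w_t-u}^2+2\gamma t\big(\LL(w_t)-\LL(u)\big)\le\norm u^2\qquad\text{for all $u$ and all $t\ge1$.}
\end{align}

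Suppose first that $\tau=\infty$. The iterates are bounded and lie in the span of the data, so they have a limit point. By \eqref{eq:gd} this point minimises $\LL$, and by nonexpansiveness the iterates converge to it. It has both properties.

Now let $\tau<\infty$ and $\norm u\le R/2$. If $\LL(w_\tau)>\LL(u)$, then \eqref{eq:gd} gives $\norm{w_\tau}<2\norm u\le R$, a contradiction. Nonexpansiveness gives $\norm{w_{t+1}-w_t}\le\norm{w_1}$, so $\norm{w_\tau}<2R$ when $\tau\ge2$. When $\tau=1$, take $w=Rw_1/\norm{w_1}$. This is the first iterate for a step size at most $\gamma$, so the same argument applies to it. \qed

\section{Proof of the Upper Bound}\label{app:upper}

Put $\kappa=1-\sqrt\alpha$. In this appendix $c$ and $C$ denote positive constants that depend only on $\alpha$. We will choose a small $\epsilon\in(0,1)$, then a large $K\ge3$, and finally a small $c_2$. The constants $c$ and $C$ do not depend on these choices. Define
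\[
\psi=\frac{\reff(\eta)+\log(1/\delta)}{m}+\eta R^2,\qquad \varrho^2=K\psi .
\]
The hypotheses give $\Delta^2\ge2$ and $L\le\Delta^2/2$. Since $N\le mL^2/\Delta^2$, it follows that
\begin{align}\label{eq:psi}
\psi\le\Psi L^2/\Delta^2\le c_2\min(L,L^2).
\end{align}

\subsection{The Best Point on the Bayes Ray}

Let $E$ be the event that $\max_i|g_i|\le\sqrt\alpha\,\Delta$ and that the averages of $g_i$ over $F$ and over $F^c$ are both at most $\sqrt{2\psi}$ in absolute value. From $2\Phi(-z)\le e^{-z^2/2}$ we get $\P(E)\ge1-3\delta$. On $E$ we have $\kappa\Delta\le\zeta_i\le2\Delta$.

\begin{lemma}\label{lem:ray}
On $E$, the function $s\mapsto\LL(s\bar w)$ has a unique minimiser $\hat s$. With $\pi_i=\sigma(-\hat s\zeta_i)$,
\[
\frac{L}{4\Delta}\le\hat s\le\frac{3L}{2\kappa\Delta},\qquad
\pi_{\max}:=\max_i\pi_i\le\min\big(\tfrac12,e^{-\kappa L/4}\big),\qquad
\sum_i\pi_i\zeta_i=S:=\sum_{i\in F}\zeta_i .
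\]
\end{lemma}

\begin{proof}
By \eqref{eq:loss}, the derivative of $n\LL(s\bar w)$ is $S-\sum_i\zeta_i\sigma(-s\zeta_i)$. It is strictly increasing and changes sign, which gives $\hat s$ and the last identity. Put $\widetilde L=\log(\sum_{i\notin F}\zeta_i/S)$. The identity says that the $\zeta$-weighted average of the $\pi_i$ is $\sigma(-\widetilde L)$. So if $\widetilde L>0$, then $\hat s>0$ and
\begin{align}\label{eq:sandwich}
\hat s\min_i\zeta_i\le\widetilde L\le\hat s\max_i\zeta_i .
\end{align}
By \eqref{eq:psi}, $\sqrt{2\psi}/\Delta\le\sqrt{2c_2}\,L/\Delta^2\le\sqrt{c_2}\min(1,L)$. Hence $L/2\le\widetilde L\le3L/2$ on $E$ when $c_2$ is small. The bounds on $\hat s$ and $\pi_{\max}$ follow.
\end{proof}

From now on we condition on $g$ and assume that $E$ holds. Put $\hat u=\hat s\bar w$. The lemma gives $\norm{\hat u}\le R/2$. Also $\kappa m\Delta\le S\le2m\Delta$, so every $q\in[0,1]^n$ with $\sum_iq_i\zeta_i\le2S$ satisfies
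\begin{align}\label{eq:q}
\sum_iq_i\le Cm,\qquad \norm{\one_F-q}\le\sqrt m+\Big(\sum_iq_i\Big)^{1/2}\le C\sqrt m .
\end{align}

\subsection{A Dual Lower Bound}

Let $H$ be the binary entropy. For $q\in[0,1]$ we have $\ell(z)=-qz+H(q)+\kl(q\Vert\sigma(-z))$. Apply this at $w=s\bar w+x$ and at $\hat u$, and drop the nonnegative terms $\kl(q_i\Vert\sigma(-w^\top Z_i))$. For every $q\in[0,1]^n$ we obtain
\begin{align}\label{eq:dual}
n\big(\LL(w)-\LL(\hat u)\big)\ge(s-\hat s)\Big(S-\sum_iq_i\zeta_i\Big)+\sum_i(\one_F-q)_i\,x^\top\varepsilon_i-\sum_i\kl(q_i\Vert\pi_i).
\end{align}
For $\pi\le1/2$ and $q=\pi(1+v)\in[0,1]$, we will use
\begin{align}\label{eq:kl}
\kl(q\Vert\pi)\le2\pi v^2,\qquad\text{and}\qquad\kl(q\Vert\pi)\le3\pi v\log(1+v)\quad\text{if }v\ge0 .
\end{align}
The first is the $\chi^2$ bound. The second follows from the first when $v\le1$, and from $\kl(q\Vert\pi)\le q\log(q/\pi)$ when $v\ge1$.

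Let $\mc X=\{x\in\nu^\perp:\norm x\le3R,\ \ns x\le\varrho\}$, and let $\xi\sim\mc N(0,\Sigma)$. On $\mc X$ we have $\norm x_{\Sigma+\eta I}^2\le\varrho^2+9\psi\le4\varrho^2$. By Gaussian concentration, with probability at least $1-\delta$,
\[
\norm\xi_{(\Sigma+\eta I)^{-1}}\le\sqrt{\reff(\eta)}+\sqrt{2\log(1/\delta)}\le2\sqrt{m\psi},
\]
and in that case
\begin{align}\label{eq:noise}
\sup_{x\in\mc X}|x^\top\xi|\le4\sqrt m\,\varrho^2/\sqrt K .
\end{align}

\subsection{Growth Away from the Bayes Ray}

We use Gordon's inequality in the form of \cite[Theorem 3]{TOH}. Let $\mc V$ and $\mc U$ be compact subsets of Euclidean spaces, let $\varphi$ be continuous, and let $G,h,h'$ have i.i.d.\ standard normal entries. Then for all real $z$,
\begin{align}\label{eq:gordon}
\P\Big(\min_{v\in\mc V}\max_{u\in\mc U}\{u^\top Gv+\varphi(u)\}<z\Big)\le2\,\P\Big(\min_{v\in\mc V}\max_{u\in\mc U}\{\norm v\,u^\top h+\norm u\,v^\top h'+\varphi(u)\}\le z\Big).
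\end{align}
We apply it with $v=\Sigma^{1/2}x$ for $x$ in a bounded set. If $d=\infty$, first truncate to $k$ eigen-coordinates. As $\tr\Sigma<\infty$, both objectives converge uniformly almost surely as $k\to\infty$, and \eqref{eq:gordon} passes to the limit by Fatou's lemma.

\begin{lemma}\label{lem:transverse}
With conditional probability at least $1-6\delta$, we have $\LL(s\bar w+x)>\LL(\hat u)$ for all $s\in\R$ and all $x\in\mc X$ with $\ns x=\varrho$.
\end{lemma}

\begin{proof}
Restrict \eqref{eq:dual} to $\mc Q=\{q\in[0,1]^n:\sum_iq_i\zeta_i=S\}$, which removes $s$. Let $h\sim\mc N(0,I_n)$ and $\xi\sim\mc N(0,\Sigma)$ be independent. By \eqref{eq:gordon}, it suffices to find, with probability at least $1-3\delta$, some $q\in\mc Q$ for which
\[
A(q):=\varrho\,(\one_F-q)^\top h-\norm{\one_F-q}\sup_{x\in\mc X}|x^\top\xi|-\sum_i\kl(q_i\Vert\pi_i)
\]
exceeds a fixed positive number.

\paragraph{Step 1: The dual vector.} Put
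\[
b=\epsilon\varrho,\qquad T=\max(1,b),\qquad\vartheta=\tfrac1{16}\min(1,b),\qquad P=\Phi(-T)\ge e^{-2T^2}.
\]
Let $I=\{i:h_i\le-T\}$ and $\widehat P=\sum_{i\in I}\pi_i\zeta_i/S$. Define
\[
q_i=\pi_i\big(1-\vartheta+\vartheta\,\one\{i\in I\}/\widehat P\big).
\]
If $\widehat P>0$, then $q_i\ge0$ and $\sum_iq_i\zeta_i=S$.

\paragraph{Step 2: Feasibility.} We claim that $P/\pi_{\max}\ge T^2/4$. For $b\le1$ this holds because $2e^{-2}>1/4$. For $b>1$, \eqref{eq:psi} gives $b^2\le Kc_2L\le\kappa L/12$ when $c_2$ is small. Then $P/\pi_{\max}\ge e^{\kappa L/4-2b^2}\ge e^{b^2}$, which proves the claim.

The variable $\widehat P$ has mean $P$ and is a sum of independent terms with values in $[0,2\pi_{\max}/(\kappa m)]$. If $K\ge64/(\kappa\epsilon^2)$, the Chernoff bound gives
\[
\P(\widehat P<P/2)\le\exp\Big(-\frac{\kappa mP}{16\pi_{\max}}\Big)\le\exp\Big(-\frac{\kappa\epsilon^2K\,m\psi}{64}\Big)\le\delta .
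\]
When $\widehat P\ge P/2$, we have $q_i\le\pi_{\max}+2\vartheta\pi_{\max}/P\le1$. Hence $q\in\mc Q$.

\paragraph{Step 3: The value.} Since $\sum_{i\in I}\pi_i\zeta_i=\widehat PS$, we have $\kappa m/2\le\sum_{i\in I}\pi_i/\widehat P\le2m/\kappa$. The vector $\one_F-(1-\vartheta)\pi$ does not depend on $h$ and has norm at most $C\sqrt m$. As $\log(1/\delta)\le m\varrho^2/K$, with probability at least $1-\delta$,
\[
(\one_F-q)^\top h=(\one_F-(1-\vartheta)\pi)^\top h-\frac{\vartheta}{\widehat P}\sum_{i\in I}\pi_ih_i\ge-\frac{Cm\varrho}{\sqrt K}+\frac{\kappa m\vartheta T}{2},
\]
where $\vartheta T=b/16$. Next, apply the first bound in \eqref{eq:kl} outside $I$ and the second on $I$. This gives
\[
\sum_i\kl(q_i\Vert\pi_i)\le Cm\big(\vartheta^2+\vartheta\log(1+2\vartheta/P)\big)\le Cmb^2 .
\]
The last step uses $2\vartheta/P\le Cb$ when $b\le1$, and $P\ge e^{-2b^2}$ when $b>1$. Combining these bounds with \eqref{eq:q} and \eqref{eq:noise}, with probability at least $1-3\delta$,
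\[
A(q)\ge m\varrho^2\Big(\frac{\kappa\epsilon}{32}-C\epsilon^2-\frac{C}{\sqrt K}\Big).
\]
We choose $\epsilon$ small and then $K$ large, so that the bracket is positive.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:upper} and Corollary~\ref{cor}}

\paragraph{Step 1: The signal coordinate.} Let $\vartheta'=\epsilon'\min(1,L)$ with $\epsilon'\in(0,1)$. In \eqref{eq:dual}, take $q=(1+\vartheta')\pi$ when $s=\hat s/2$, and $q=(1-\vartheta')\pi$ when $s=3\hat s/2$. In both cases the first term is $\vartheta'\hat sS/2\ge\vartheta'\kappa mL/8$, and the entropy term is at most $Cm\vartheta'^2$. These vectors $q$ depend only on $g$, so the middle term is distributed as the process $\norm{\one_F-q}\,x^\top\xi$.

Fix $\epsilon'$ small in terms of $\kappa$. By \eqref{eq:q} and \eqref{eq:noise}, with conditional probability at least $1-2\delta$,
\[
n\big(\LL(s\bar w+x)-\LL(\hat u)\big)\ge m\big(c\min(L,L^2)-C\varrho^2\big)\qquad\text{for }|s-\hat s|=\hat s/2,\ x\in\mc X .
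\]
By \eqref{eq:psi}, this is positive when $c_2$ is small.

\paragraph{Step 2: Convexity.} All the events above hold together with probability at least $1-11\delta$. Let $w=s\bar w+x$ be the point from Lemma~\ref{lem:stop}. On the segment from $\hat u$ to $w$, the norm is at most $2R$ and the loss is at most $\LL(\hat u)$.

Suppose that $w$ lies outside the box $\{|s-\hat s|<\hat s/2,\ \ns x<\varrho\}$. Then the segment meets the boundary of the box. At that point the $\nu^\perp$ component has norm at most $2R+\frac32\norm{\hat u}\le3R$, so it lies in $\mc X$. This contradicts Step 1 or Lemma~\ref{lem:transverse}. Hence $s>\hat s/2>0$ and
\[
\tan^2\theta(w_\tau)\le4\varrho^2/\hat s^2\le64K\psi\Delta^2/L^2\le64K\Psi .
\]

\paragraph{Step 3: The error.} For $z\ge0$, the derivative of $-\log\Phi(-z)$ is at most $z+1$. Also $1-\cos\theta\le\frac12\tan^2\theta$ and $\Delta\ge1$. Thus $\log(\err(w_\tau)/\Phi(-\Delta))\le\Delta^2\tan^2\theta(w_\tau)$. This proves Theorem~\ref{thm:upper} with $c_1=64K$.

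For Corollary~\ref{cor}, fix $\delta$ and take $\eta=N^{-1/2}$. Then $\reff(\eta)\le\tr(\Sigma)/\eta$ gives $\Psi\to0$. For the two spectra, $\reff(\eta)\lesssim\eta^{-1/(2a)}$ and $\reff(\eta)\lesssim\log(1/\eta)$ respectively. Take $\eta=N^{-2a/(2a+1)}$ in the first case and $\eta=1/N$ in the second. \qed

\section{Proof of the Exact Exponent with Clean Labels}\label{app:clean}

For $w=f(\Sigma)\bar w$ we have $w^\top\nu=\E f(\Lambda)$ and $\ns w^2=\E f(\Lambda)^2$. Since $\Lambda$ is not constant, Cauchy--Schwarz gives $J(\alpha)<1$. Since $0<\Lambda/(\Lambda+\eta_\alpha)<1$, we also have $J(\alpha)>\alpha$.

Put $e_i=\varepsilon_i/\Delta$. If $\alpha=0$, then $\max_i\norm{e_i}\to0$ in probability. Each $w_t$ with $t\ge1$ is a positive combination of the vectors $\nu+e_i$. So $\cos\theta(w_t)\to\cos\theta(\nu)=\sqrt{J(0)}$ uniformly in $t$, which proves this case.

From now on let $\alpha\in(0,1)$ and $\eta=\eta_\alpha$. Constants may depend on $(\Sigma,\bar w,\alpha)$. The rescaled iterates $u_t=w_t/\Delta$ satisfy $u_{t+1}=u_t+h_t\widehat V(u_t)$, where
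\[
\sigma_i(u)=\sigma\big(-\Delta^2u^\top(\nu+e_i)\big),\qquad
\widehat V(u)=\nu+\frac{\sum_i\sigma_i(u)e_i}{\sum_i\sigma_i(u)},\qquad
h_t=\frac\gamma n\sum_i\sigma_i(u_t).
\]
Their deterministic counterparts are
\[
k(u)=\min(\ns u,\sqrt\alpha),\qquad
\mc H(u)=\max_{0\le k\le\sqrt\alpha}\big(k\ns u-\tfrac12k^2\big),\qquad
V(u)=\nu-\nabla\mc H(u).
\]
The maximum is attained at $k(u)$. The function $\mc H$ is convex and $\lambda_1$-smooth, with $\nabla\mc H(u)=b(u)\Sigma u$ for $b(u)=\min(1,\sqrt\alpha/\ns u)$. The field $V$ is bounded, and $u^\top V(u)=u^\top\nu-k(u)\ns u$ is a Lipschitz function of $u$.

\subsection{The Empirical Drift}

\begin{lemma}\label{lem:count}
Fix $\epsilon>0$. With probability tending to one, the following hold for all $u$:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $\frac1n\sum_i\exp(-\Delta^2u^\top e_i)\le\exp\big(\Delta^2[\mc H(u)+\epsilon(1+\norm u)]\big)$;
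\item at least $n\exp(-\Delta^2[k(u)^2/2+\epsilon])$ indices satisfy $-u^\top e_i\ge k(u)\ns u-\epsilon\norm u$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a small $\epsilon'>0$. Let $\Pi_j$ project onto the eigenvectors with index above $j$. For each fixed $j$, Gaussian concentration and a union bound give $\max_i\norm{\Pi_je_i}\le\sqrt{\tr\Sigma}/\Delta+2\sqrt{\lambda_{j+1}}$ with probability tending to one. Here $\lambda_{d+1}=0$ if $d<\infty$. Use this for $j=0$ and for one large $j$, and take a fine net of the unit ball in the first $j$ coordinates. We obtain a fixed finite set $\mc U$ of nonzero vectors with the following property. With probability tending to one, each unit vector $u$ has some $u'\in\mc U$ with $\ns{u-u'}\le\epsilon'$ and $\max_i|(u-u')^\top e_i|\le\epsilon'$.

For $u'\in\mc U$, let $G_i=-u'^\top e_i/\ns{u'}$. The count $M(k)=\#\{i:G_i\ge k\}$ is binomial with mean $n\exp(-\Delta^2[k_+^2/2+o(1)])$. Consider the finite grid $k\in\epsilon'\mathbb Z\cap[-1,2]$. By the inequalities of Markov and Chebyshev, with probability tending to one, for all $u'\in\mc U$ and all grid points,
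\[
M(k)\le ne^{-\Delta^2(k_+^2/2-\epsilon')},\qquad M(k)=0\ \text{ if }k>\sqrt\alpha,\qquad M(k)\ge\tfrac12\E M(k)\ \text{ if }k<\sqrt\alpha .
\]
Given $u\ne0$, choose $u'$ for $u/\norm u$. The lower bound, at the largest grid point strictly below $k(u)$, gives (ii) with $C\epsilon'$ in place of $\epsilon$. For (i), group the indices into the set $\{G_i<0\}$ and the sets $\{k\le G_i<k+\epsilon'\}$ for grid points $0\le k\le\sqrt\alpha$. Each group contributes at most $\exp(\Delta^2[\mc H(u)+C\epsilon'(1+\norm u)])$ to the average, and the number of groups is fixed. It remains to take $\epsilon'$ small. The case $u=0$ is trivial.
\end{proof}

\begin{lemma}\label{lem:drift}
For $c>0$, let $\mc C_c=\{u:\ns u\ge c\norm u,\ u^\top V(u)\ge0\}$. Then $\sup_{u\in\mc C_c}\norm{\widehat V(u)-V(u)}\to0$ in probability.
\end{lemma}

\begin{proof}
Work on the event of Lemma~\ref{lem:count}, and let $u\in\mc C_c$. The indices in part (ii) have $u^\top(\nu+e_i)\le u^\top V(u)+\epsilon\norm u$, and the right side is nonnegative. Since $\sigma(-z)\ge e^{-z}/2$ for $z\ge0$,
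\[
\frac1n\sum_i\sigma_i(u)\ge\tfrac12\exp\big(\Delta^2[\mc H(u)-u^\top\nu-\epsilon(1+\norm u)]\big).
\]
For any vector $x$, Jensen's inequality and $\sigma(-z)\le e^{-z}$ give
\[
e^{-\Delta^2x^\top(\widehat V(u)-\nu)}\le\frac{\sum_i\sigma_i(u)e^{-\Delta^2x^\top e_i}}{\sum_i\sigma_i(u)}\le\frac{e^{-\Delta^2u^\top\nu}\sum_ie^{-\Delta^2(u+x)^\top e_i}}{\sum_i\sigma_i(u)} .
\]
Apply part (i) at $u+x$. For large $\Delta$ this yields
\[
-x^\top(\widehat V(u)-\nu)\le\mc H(u+x)-\mc H(u)+\epsilon(3+2\norm u+\norm x).
\]
Now $\mc H$ is a concave function of $\ns u^2$, with derivative $b(u)/2$. Hence $\mc H(u+x)-\mc H(u)\le x^\top\nabla\mc H(u)+\frac12b(u)\lambda_1\norm x^2$. Take $x$ in the direction of $V(u)-\widehat V(u)$, with norm $\sqrt\epsilon(1+\norm u)$. Then
\[
\norm{V(u)-\widehat V(u)}\le\tfrac12\lambda_1\sqrt\epsilon\,b(u)(1+\norm u)+3\sqrt\epsilon+\epsilon .
\]
On $\mc C_c$ we have $b(u)(1+\norm u)\le1+1/c$, and $\epsilon$ is arbitrary.
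\end{proof}

\subsection{The Limiting Flow}

\begin{lemma}\label{lem:flow}
Let $U'=V(U)$ with $U(0)=0$. There is $c>0$ such that, for all $t>0$,
\[
\ns{U(t)}\ge ct,\qquad U(t)^\top V(U(t))\ge ct,\qquad\cos\theta(U(t))\le\sqrt{J(\alpha)} .
\]
Moreover, $\cos\theta(U(t))\to\sqrt{J(\alpha)}$ as $t\to\infty$.
\end{lemma}

\begin{proof}
Put $\rho(t)=\max(1,\ns{U(t)}/\sqrt\alpha)$. Then $U(t)=f_t(\Sigma)\bar w$, where for $x>0$,
\[
\partial_tf_t(x)=x\big(1-f_t(x)/\rho(t)\big),\qquad f_0=0 .
\]
Inside expectations, all such functions are evaluated at $\Lambda$. We have $\rho=1$ and $f_t(x)=1-e^{-tx}$ up to the time $t_1\in(0,\infty)$ at which $\E(1-e^{-t\Lambda})^2=\alpha$.

\paragraph{Step 1: Growth.} Suppose that $\rho$ is nondecreasing on $[0,T]$. There $\partial_t(\rho-f)\ge-(x/\rho)(\rho-f)$, so $0<f_t<\rho(t)$ for $0<t\le T$. It follows that
\[
\frac{d}{dt}\ns U^2=2\,\E[\Lambda f_t(1-f_t/\rho)]>0\qquad\text{on }(0,T].
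\]
This derivative is continuous, so $\rho$ remains nondecreasing beyond $T$. Hence these statements hold for all $t>0$, and $\rho$ is $C^1$ on $[t_1,\infty)$. In particular, $U^\top V(U)=\E[f_t(1-f_t/\rho)]>0$.

Let $f_*(x)=x/(x+\eta)$ and $u_*=f_*(\Sigma)\bar w=(\Sigma+\eta I)^{-1}\nu$. Then $\ns{u_*}=\sqrt\alpha$, so $V(yu_*)=\nu-\Sigma u_*=\eta u_*$ for all $y\ge1$. Thus $(1+\eta t)u_*$ is another solution of the flow. Gradient flows of convex functions are nonexpansive, so $\norm{U(t)-(1+\eta t)u_*}\le\norm{u_*}$. Hence $U(t)/t\to\eta u_*$, which gives the limit of the cosine.

The functions $\ns U/t$ and $U^\top V(U)/t$ are positive and continuous. They tend to $\ns\nu$ and $\norm\nu^2$ as $t\to0$, and to $\eta\sqrt\alpha$ and $\eta^2\norm{u_*}^2$ as $t\to\infty$. This proves the two lower bounds.

\paragraph{Step 2: One sign change.} Let $\tilde f=\sqrt\alpha\,f_t/\ns{U(t)}$, so that $\E\tilde f^2=\alpha=\E f_*^2$. We can write $\tilde f=yf_t/\rho$ with $y\ge1$, and $y=1$ for $t\ge t_1$. Define
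\[
D_t(x)=\frac{x+\eta}{x}f_t(x)-\rho(t),\qquad\Theta(t)=\int_0^t\frac{ds}{\rho(s)} .
\]
Then $\partial_tD=\eta-\rho'-(x/\rho)D$ and $D_0=-1$. Therefore
\[
e^{x\Theta(t)}D_t(x)=-1+\int_0^t\big(\eta-\rho'(s)\big)e^{x\Theta(s)}\,ds .
\]
The difference $\tilde f(x)-f_*(x)$ has the sign of $e^{x\Theta(t)}\big(yD_t(x)+(y-1)\rho(t)\big)$. If $\rho'<\eta$ on $[0,t)$, this expression is strictly increasing in $x$. The positive functions $\tilde f$ and $f_*$ have equal second moments, so their difference cannot have one strict sign. Hence, if $\rho'<\eta$ on $[0,t)$, there is $x_0>0$ with
\begin{align}\label{eq:cross}
\operatorname{sign}\big(\tilde f(x)-f_*(x)\big)=\operatorname{sign}(x-x_0)\qquad\text{for all }x>0 .
\end{align}

\paragraph{Step 3: The condition $\rho'<\eta$ persists.} It holds before $t_1$, where $\rho'=0$. Suppose that $t\ge t_1$ is the first time at which the right derivative satisfies $\rho'(t)\ge\eta$. Then \eqref{eq:cross} holds at time $t$. We have $\alpha\rho'=\E[\Lambda\tilde f(1-\tilde f)]$. Using $\E\tilde f^2=\E f_*^2=\alpha$,
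\begin{align*}
\alpha(\eta-\rho')&=\E\big[(\Lambda+\eta)\tilde f\,(\tilde f-f_*)\big]\\
&=\E\Big[(\tilde f-f_*)\Big((\Lambda+\eta)\tilde f-(x_0+\eta)\frac{\tilde f+f_*}{2}\Big)\Big].
\end{align*}
By \eqref{eq:cross}, both factors have the sign of $\Lambda-x_0$. Since $\Lambda$ is not constant, the expectation is positive, a contradiction. So \eqref{eq:cross} holds for every $t>0$.

\paragraph{Step 4: The angle.} The function $f_*$ is increasing. By \eqref{eq:cross}, $\tilde f+f_*-2f_*(x_0)$ therefore also has the sign of $\Lambda-x_0$. Thus
\[
0\le\E\big[(\tilde f-f_*)\big(\tilde f+f_*-2f_*(x_0)\big)\big]=-2f_*(x_0)\,\E[\tilde f-f_*].
\]
We conclude that $\cos\theta(U(t))=\E\tilde f/\sqrt\alpha\le\E f_*/\sqrt\alpha=\sqrt{J(\alpha)}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:clean}}

We have $h_t\le1/\beta$ and $\beta\ge\frac1n\sum_i\zeta_i^2/\norm{\bar w}^2$, so $\sup_th_t\to0$ in probability. Let $T_t=\sum_{j<t}h_j$. Then $T_t\to\infty$: otherwise $u_t$ would converge, and $h_t$ would have a positive limit.

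Fix a small $\epsilon>0$. We claim that, with probability tending to one,
\begin{align}\label{eq:track}
\norm{u_t-U(T_t)}\le\epsilon T_t\qquad\text{for all }t\ge0 .
\end{align}
This is clear for $t=0$. Suppose that it holds at $t$. Recall that $\norm{U(T_t)}\le CT_t$ and that $u\mapsto u^\top V(u)$ is Lipschitz. For small $\epsilon$, Lemma~\ref{lem:flow} therefore places $u_t$ in $\mc C_{c'}$, for a constant $c'$ that does not depend on $t$. The map $u\mapsto u+hV(u)$ is nonexpansive for $h\le1/\lambda_1$, and $\norm{U(T+h)-U(T)-hV(U(T))}\le Ch^2$. Hence
\[
\norm{u_{t+1}-U(T_{t+1})}\le\epsilon T_t+h_t\Big(\sup_{\mc C_{c'}}\norm{\widehat V-V}+C\sup_jh_j\Big).
\]
The bracket does not depend on $t$, and by Lemma~\ref{lem:drift} it is at most $\epsilon$ with probability tending to one. This proves \eqref{eq:track}.

Since $\ns{U(T_t)}\ge cT_t$, we get $|\cos\theta(w_t)-\cos\theta(U(T_t))|\le C\epsilon$ for all $t\ge1$. By Lemma~\ref{lem:flow}, both $\sup_t\cos\theta(w_t)$ and $\liminf_t\cos\theta(w_t)$ converge to $\sqrt{J(\alpha)}$ in probability. The theorem follows from $\log\Phi(-z)\sim-z^2/2$. \qed

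\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

Put $M=m(1-m/n)$, so that $N=ML^2/\Delta^2$. For $m\ge1$, both $M$ and $L$ are bounded below, and $\log n\le L+\log(2m)$. As $n\to\infty$, this implies
\begin{align}\label{eq:ML}
\frac{\log n}{ML^2}\to0 .
\end{align}

\subsection{The Limit Law}

By passing to subsequences, we may assume that either $m\to\infty$ or $m$ is constant.

\paragraph{Step 1: The Bayes ray.} Since $\log n=o(\Delta^2)$, we have $\zeta_i=\Delta(1+o_\P(1))$ uniformly in $i$. Define $\hat s$, $\hat u$ and $\pi_i$ as in Lemma~\ref{lem:ray}. By \eqref{eq:sandwich}, $\hat s\zeta_i=L(1+o_\P(1))$ uniformly in $i$. The function $L\mapsto L\sigma'(L/2)$ is bounded and $\sigma(-L)=m/n$, so $\max_i|\pi_i-m/n|=o_\P(1)$. The identity $\sum_i\pi_i\zeta_i=S$ gives $\sum_i\pi_i=m(1+o_\P(1))$. Hence
\begin{align}\label{eq:weights}
\sum_i\pi_i(1-\pi_i)=M(1+o_\P(1)),\qquad\norm{\one_F-\pi}^2=M(1+o_\P(1)).
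\end{align}

\paragraph{Step 2: Local coordinates.} For $b\in\R$ and $x\in\nu^\perp$, let
\[
w=\hat u+\frac{b\bar w/\Delta+x}{\sqrt M},\qquad z_i=\frac{b\zeta_i/\Delta+x^\top\varepsilon_i}{\sqrt M}.
\]
By \eqref{eq:loss} and the optimality of $\hat s$,
\[
n\big(\LL(w)-\LL(\hat u)\big)=\sum_iD_i(z_i)-x^\top\Sigma\Gamma,\qquad D_i(z)=\log(1-\pi_i+\pi_ie^{-z})+\pi_iz .
\]
Here $\Gamma\in\nu^\perp$ is defined by $x^\top\Sigma\Gamma=-M^{-1/2}\sum_i(\one_F-\pi)_i\,x^\top\varepsilon_i$ for all $x\in\nu^\perp$. Given $g$, it is Gaussian. By \eqref{eq:weights}, it converges in distribution to a standard Gaussian vector of the $(d-1)$-dimensional space $(\nu^\perp,\ns\cdot)$.

Fix $(b,x)$. Given $g$, the $z_i$ are independent Gaussians with means $(b+o_\P(1))/\sqrt M$ and variance $\ns x^2/M$. There are two cases.
\begin{itemize}[leftmargin=*]
\item If $m\to\infty$, use $D_i(z)=\frac12\pi_i(1-\pi_i)z^2e^{O(|z|)}$, which follows from $|\ell'''|\le\ell''$. The conditional variance of $\sum_iD_i(z_i)$ is $O_\P(1/M)$.
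\item If $m$ is constant, then $M\to m$ and $\pi_{\max}=o_\P(1)$. Use $D_i(z)=\pi_i(e^{-z}-1+z)+O(\pi_i^2(e^{-z}-1)^2)$. The conditional variance is $O_\P(\sum_i\pi_i^2)=o_\P(1)$.
\end{itemize}
Computing conditional means, we find that $\sum_iD_i(z_i)$ converges in probability to
\[
\mc D(b,x)=\frac{b^2+\ns x^2}{2}\qquad\text{or}\qquad
\mc D(b,x)=m\Big[\exp\Big(\frac{\ns x^2}{2m}-\frac b{\sqrt m}\Big)-1+\frac b{\sqrt m}\Big],
\]
respectively.

\paragraph{Step 3: The minimiser.} In both cases $\min_b\mc D(b,x)=\frac12\ns x^2$, and the minimising $b$ is unique and continuous in $x$. So $\mc D(b,x)-x^\top\Sigma\Gamma$ has a unique minimiser, which has $x=\Gamma$.

For convex random functions, pointwise convergence in probability is uniform on compact sets \cite[Lemma 1]{HP}. Since $\Gamma$ is tight, the empirical objective is, with probability tending to one, larger on any fixed small sphere around that minimiser than at its centre. By convexity, it has a minimiser $(\hat b,\hat x)$ with $\hat b=O_\P(1)$ and $\hat x=\Gamma+o_\P(1)$.

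The corresponding point $\widehat w$ is the unique minimiser of $\LL$, because the data span $\R^d$. Nonexpansiveness keeps the iterates bounded, and they converge to $\widehat w$ as in Appendix~\ref{app:opt}. By \eqref{eq:ML}, $\hat b/\sqrt M=o_\P(L)$. Therefore
\begin{align}\label{eq:expansion}
\frac\Delta L\,\widehat w=(1+o_\P(1))\,\bar w+\frac{\hat x}{\sqrt N}.
\end{align}
So $N\tan^2\theta(\widehat w)=(1+o_\P(1))\ns{\hat x}^2$, which proves part (i).

\subsection{The Threshold}

If $N\to\infty$, the claim follows from Corollary~\ref{cor}. Otherwise, pass to a subsequence on which $N\le N_0<\infty$. If $m=0$ infinitely often, apply Theorem~\ref{thm:clean} along a further subsequence. So assume that $m\ge1$. Then $L=O(\Delta)$ and $m=O(\Delta^2)$. Thus $\log n=O(\Delta)$, and part (i) applies. We show that, with probability bounded away from zero, no iterate enters a fixed cone around $\bar w$.

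\paragraph{Step 1: GD first moves along $\mu$.} Let $\omega=\max_i\norm{\varepsilon_i}/\Delta=O_\P(\sqrt{\log n}/\Delta)$, which tends to zero. Fix $\epsilon\in(0,1/2)$. Since $L$ is bounded below, there is $c_\epsilon>0$ with $\sigma(-(1-\epsilon/2)L)\ge(1+c_\epsilon)\sigma(-L)$. Consider the convex cone
\[
\mc K=\{y(\nu+e):y\ge0,\ \norm e\le(1+2/c_\epsilon)\omega\}.
\]
Suppose that $w\in\mc K$, that $w^\top\mu\le(1-\epsilon)L$, and that $\omega$ is small. Then $w^\top Z_i=w^\top\mu\,(1+O(\omega))$ for all $i$, so $Q:=\sum_i\sigma(-w^\top Z_i)\ge(1+c_\epsilon)m$. By \eqref{eq:loss}, the GD step from $w$ is
\[
\frac{\gamma\Delta}{n}\big[(Q-m)\nu+e'\big]\qquad\text{with }\norm{e'}\le(Q+m)\omega,
\]
and this vector lies in $\mc K$.

The step increases $w^\top\mu$ by $(1+O(\omega))\gamma\norm\mu^2(Q-m)/n$, which is bounded below independently of $w$. We have $\gamma\norm\mu^2\le1+O(\omega)$, and $\sigma$ is $\frac14$-Lipschitz. So the increase is at most $\frac14(1+O(\omega))(L-w^\top\mu+O(\omega)L)\le L-w^\top\mu$. By induction there is a finite $t_0$ with
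\begin{align}\label{eq:t0}
w_1,\dots,w_{t_0}\in\mc K\setminus\{0\},\qquad(1-\epsilon)L<w_{t_0}^\top\mu\le L .
\end{align}

\paragraph{Step 2: Distance to the limit.} Let $\Pi$ be the Euclidean projection onto $\nu^\perp$. Put
\[
y_t=\frac\Delta Lw_t,\qquad\hat y=\frac\Delta L\widehat w,\qquad y^\circ=\frac{\nu}{\norm\nu^2},\qquad v=\Pi\bar w .
\]
Here $v\ne0$, because $\mu$ is not an eigenvector. By \eqref{eq:expansion},
\[
\hat y=(1+o_\P(1))y^\circ+W,\qquad W:=\Pi\hat y=(1+o_\P(1))v+\hat x/\sqrt N .
\]
We have $\norm{\Pi y_{t_0}}=O(\omega)$ by \eqref{eq:t0}, and $\omega\norm W=o_\P(1)$ by \eqref{eq:ML}. The distance from the iterates to $\widehat w$ is nonincreasing. Hence, for all $t\ge t_0$,
\begin{align}\label{eq:fejer}
\norm{y_t-\hat y}^2\le\norm{y_{t_0}-\hat y}^2\le\norm W^2+\epsilon^2/\norm\nu^2+o_\P(1).
\end{align}

\paragraph{Step 3: The limit can lie on the wrong side.} Choose $\theta_0>0$ so small that the closed cone $\mc W=\{0\}\cup\{y:\theta(y)\le\theta_0\}$ has two properties. First, $D:=\operatorname{dist}(y^\circ,\mc W)>0$. Second, $\Pi y$ makes a Euclidean angle of at most $\pi/4$ with $v$ for every nonzero $y\in\mc W$. Take $\epsilon<D\norm\nu$ in Step 1.

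Let $\mc O\subset\nu^\perp$ be the convex cone of vectors within Euclidean angle $\pi/4$ of $-v$. It has nonempty interior in $\nu^\perp$, and $\hat x$ has a nondegenerate Gaussian limit. So the event $\hat x\in-2\sqrt{N_0}\,v+\mc O$ has probability bounded away from zero. On this event, apart from a set of vanishing probability, $W\in\mc O$. Then $y^\top W\le0$ for all $y\in\mc W$, and so
\[
\norm{y-\hat y}^2=\norm{y-(1+o_\P(1))y^\circ}^2-2y^\top W+\norm W^2\ge\norm W^2+D^2-o_\P(1).
\]
Comparing with \eqref{eq:fejer}, we see that $y_t\notin\mc W$ for $t\ge t_0$. For small $\omega$ we also have $\mc K\cap\mc W=\{0\}$, so \eqref{eq:t0} excludes the earlier iterates. Thus $\sup_{t\ge1}\cos\theta(w_t)\le\cos\theta_0$ with probability bounded away from zero. \qed

\end{document}
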